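# The Exact Regret of Monotonic Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy gradient methods guarantee that, with high probability, no update ever lowers the expected return. We determine the asymptotic cost of this guarantee in smooth problems with a nondegenerate optimum, where an unconstrained learner has regret $O(\log T)$ after $T$ trajectories. On almost every instance, every monotonically improving learner has regret at least
$$(4\kappa-o(1))\,\log T\,\frac{\log\log T}{\log\log\log T}.$$
Here $\kappa$ is the smallest eigenvalue of the efficient policy gradient covariance relative to the curvature at the optimum. When $\kappa>0$, we attain this bound, constant included. When the covariance is singular but nonzero, the optimal regret is $\Theta(\log T\sqrt{\log\log T})$. One algorithm is optimal in both regimes, and it deliberately deploys policies that it estimates to be suboptimal. In comparison, Safe Policy Gradient has regret $\Omega(\log^2T)$.

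**Keywords:** Reinforcement Learning, Monotonic Improvement, Regret Lower Bounds, Confidence Sequences

## 1 Introduction

An agent that learns on a real system is judged by every policy it deploys. A strong safety requirement for such an agent is *Monotonic Improvement* (MI): each policy must have an expected return at least as high as the one before (Kakade and Langford, 2002).

Papini, Pirotta and Restelli (2022) meet this requirement with Safe Policy Gradient (SPG), which keeps sampling until an update can be certified. A summable confidence schedule extends the guarantee to an unlimited number of updates. They observe that SPG is slow, introduce a weaker *milestone constraint* to accelerate it, and leave its convergence rate open. This raises the question of how much of the slowness belongs to the algorithm and how much to the requirement.

We answer this question in terms of regret, for problems with a nondegenerate optimal policy parameter. Let $H$ be the negative Hessian of the expected return at the optimum. Let $\Sigma$ be the Cramér–Rao covariance for estimating the policy gradient there, and let $\kappa=\lambda_{\min}(H^{-1}\Sigma)$. Our results are as follows.

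| Setting | Regret after $T$ trajectories | Result |
|---|---|---|
| Milestone constraint, or no constraint | $O(\log T)$ | Proposition 11 |
| Best MI learner, $\Sigma\ne0$ singular | $\Theta(\log T\sqrt{\log\log T})$ | Theorems 7, 9 |
| Best MI learner, $\Sigma\succ0$ | $(4\kappa+o(1))\log T\,\frac{\log\log T}{\log\log\log T}$ | Theorems 7, 9 |
| SPG | $\Omega(\log^2T)$ | Proposition 12 |

The lower bounds apply to all learners, including those that know the family of environments. They hold along each sample path, and they survive any finite number of violations. The leading constant does not depend on the failure probability, and it is set by the *best* measured direction in parameter space. One consequence is that adding an actuator that can only lose performance may lower the order of the optimal regret.

The rate has a simple informal explanation. Let $g_t$ be the optimality gap after $t$ trajectories. While the policy is held fixed, $tg_t$ grows linearly. A move to the vicinity of the optimum becomes safe only when $tg_t$ reaches $4\kappa\log\log t$, and statistical error prevents the move from taking $tg_t$ far below one. Each cycle therefore costs about $4\kappa\log\log t$ and advances $\log t$ by about $\log\log\log t$. The main work is to show that neither small steps nor occasional gambles do better.

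Section 2 sets up the problem. Section 3 proves the lower bounds, and Section 4 gives the matching algorithm and a model-free variant. Section 5 compares the results with SPG and other earlier work. Section 6 contains examples, and Section 7 discusses limitations.

## 2 Preliminaries

In this section, we define the learning problem and collect two technical tools. We write $\|v\|_M^2=v^\top Mv$ for a positive semidefinite matrix $M$.

### 2.1 Families of Markov Decision Processes

Let $\Theta\subset\mathbb R^d$ and $Z\subset\mathbb R^m$ be compact convex sets with nonempty interior. We consider policies $\pi_\theta$, $\theta\in\Theta$, and Markov Decision Processes (MDPs) indexed by an unknown $z\in Z$. The MDPs share a bounded reward function, a discount factor $\gamma$ and an episode length $h$. Random rewards can be included in the state. The expected return is $J_z(\theta)$.

The initial distribution and the transition kernel have densities $\mu_z$ and $P_z$ with respect to a measure and a kernel that do not depend on $z$. For a trajectory $\tau$, put
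$$q_z(\tau)=\mu_z(s_0)\prod_{i=0}^{h-2}P_z(s_{i+1}\mid s_i,a_i).$$
Under any policy, the likelihood ratio of $z'$ to $z$ is $q_{z'}(\tau)/q_z(\tau)$.

**Assumption 1.**

1. The set $\{q_z>0\}$ does not depend on $z$. On it, $z\mapsto\log q_z(\tau)$ is concave and $C^3$, with derivatives of orders one to three bounded uniformly in $z$ and $\tau$.
2. The Fisher information $I(\theta,z)=-\mathbb E_{\theta,z}[\nabla_z^2\log q_z(\tau)]$ is continuous and positive definite on $\Theta\times Z$.
3. The map $(\theta,z)\mapsto J_z(\theta)$ is $C^3$ on a neighborhood of $\Theta\times Z$.

This assumption is in force throughout, except in Proposition 10. Section 6 verifies it for finite MDPs with Softmax policies and for a task with Gaussian policies.

**Definition 1.** An interior point $z$ of $Z$ is *regular* if $J_z$ has a unique maximizer $\theta^*=\theta^*(z)$ on $\Theta$, this maximizer is interior, and $H=-\nabla^2_\theta J_z(\theta^*)\succ0$. For regular $z$, set
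$$A=\nabla_z\nabla_\theta^\top J_z(\theta)\big|_{\theta=\theta^*}\in\mathbb R^{m\times d},\quad I=I(\theta^*,z),\quad \Sigma=A^\top I^{-1}A,\quad \kappa=\min_{\|e\|_H=1}\|e\|_\Sigma^2 .$$

By compactness and the implicit function theorem, the regular points form an open set. On it, $\theta^*$ is $C^2$ with Jacobian $H^{-1}A^\top$, the maps $A,H$ are $C^1$, and $\Sigma,\kappa$ are continuous.

### 2.2 Learners and regret

Let $\mathcal F_t$ be generated by an independent random seed and the trajectories $\tau_1,\dots,\tau_t$. A *learner* chooses an $\mathcal F_t$-measurable $\theta_t\in\Theta$ and uses it to collect $\tau_{t+1}$. A batch algorithm is a learner that repeats its parameter. We write $\mathbb P_z$ for the resulting law, and
$$g_t=J_z(\theta^*)-J_z(\theta_t),\qquad \mathrm{Reg}(T)=\sum_{t=0}^{T-1}g_t .$$

A *violation* occurs at time $t$ if $J_z(\theta_t)<J_z(\theta_{t-1})$. A learner is *$\delta$-safe* if, for every $z\in Z$, it has no violations with probability at least $1-\delta$. The two rates of interest are
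$$\varphi(T)=\log T\,\frac{\log\log T}{\log\log\log T},\qquad \psi(T)=\log T\sqrt{\log\log T}.$$

Positive constants $c,C$ may change between lines and depend on the family, $z$ and $\delta$. They do not depend on the sample path. The meaning of "large" and the speed of $o(1)$ terms may depend on the path.

### 2.3 Noise and local expansions

Divide time into *blocks* $B_j=\{t:4^{j-1}<t\le4^j\}$. Given a martingale $(S_t)$, put
$$Y_j=1+\max_{t\in B_j}\|S_t\|/\sqrt t,\qquad Y(t)=Y_j\ \text{ for }t\in B_j .$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $(S_t)$ be a martingale in a separable Hilbert space, with $S_0=0$ and uniformly bounded increments. Almost surely, for all large $n$,*
$$Y_n\le C\sqrt{\log n},\qquad \sum_{j\le n}Y_j^2\le Cn,\qquad \#\{j\le n:Y_j>\log\log n\}\le \frac n{\log^2n}.$$

Let $\mathcal L_t(z')=\sum_{s\le t}\log q_{z'}(\tau_s)$ and $I_t=-\nabla^2\mathcal L_t(z)/t$. Unless stated otherwise, $S_t=\nabla\mathcal L_t(z)$. For interior $z$, this is a $\mathbb P_z$-martingale with bounded increments.

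**Lemma 2.** *Let $z$ be regular.*

*(a) On $\Theta$, the gap $J_z(\theta^*)-J_z(\theta)$ lies between $c\|\theta-\theta^*\|^2$ and $C\|\theta-\theta^*\|^2$. It equals $(\frac12+o(1))\|\theta-\theta^*\|_H^2$ as $\theta\to\theta^*$.*

*(b) Let $\theta=\theta^*+u/\sqrt t$, $\theta'=\theta^*+u'/\sqrt t$ and $z'=z+w/\sqrt t$, where $u,u',w$ have norm at most $\log^3t$. For large $t$, uniformly in these vectors,*
$$\Big|\,t\big(J_{z'}(\theta')-J_{z'}(\theta)\big)-\tfrac12\big(\|u\|_H^2-\|u'\|_H^2\big)+\langle A(u-u'),w\rangle\Big|\le t^{-1/3}\|u-u'\|,\tag{1}$$
$$\mathcal L_t(z')-\mathcal L_t(z)=\langle w,S_t\rangle/\sqrt t-\tfrac12\|w\|_{I_t}^2+o(1).\tag{2}$$

*(c) For any learner, $\mathbb P_z$-almost surely, the eigenvalues of $-\nabla^2\mathcal L_t/t$ lie in $[c,C]$ throughout $Z$ for all large $t$. Moreover, $I_t\to I$ almost surely on the event $\theta_t\to\theta^*$.*

## 3 The Price of Monotonic Improvement

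In this section, we fix an arbitrary learner and bound its regret from below. We use Ville's inequality: a nonnegative supermartingale with initial value at most one ever reaches $x$ with probability at most $1/x$.

### 3.1 Revealing the environment gradually

Draw $z$ uniformly from $Z$, and let $\mathbb P$ be the joint law of $z$ and the interaction. By Fubini's theorem, a $\mathbb P$-almost sure statement holds $\mathbb P_z$-almost surely for almost every $z$.

We want to show that a learner that often takes small risks eventually suffers a violation. The risks are dependent, because they all concern the same $z$, and their outcomes are not observed. We separate them by conditioning on more and more binary digits of $z$. The learner does not see these digits.

For $j\ge2$, let $k_j=\lceil\log_2j\rceil$. The *coarse cube* $Q_j$ and the *fine cube* $Q'_j$ are the half-open dyadic cubes containing $z$ with sides $2^{-j+2k_j}$ and $2^{-j-k_j}$. For $t\in B_j$, define
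$$\mathcal G_t=\mathcal F_t\vee\sigma(Q_j),\qquad \mathcal H_t=\mathcal F_t\vee\sigma(Q'_j).$$
The conditional law $\Pi_t$ of $z$ given $\mathcal G_t$ has density proportional to $e^{\mathcal L_t}$ on $Q_j\cap Z$. We describe it in the coordinate $w=\sqrt t(z'-z)$, in which fine cubes have diameter $O(1/j)$.

**Lemma 3.** *For almost every regular $z$, the following holds $\mathbb P_z$-almost surely for large $j$ and all $t\in B_j$. The support of $\Pi_t$ contains $\{\|w\|\le\sqrt j\}$ and is contained in $\{\|w\|\le Cj^2\}$. On this support, its density is within a factor two of the density of $\mathcal N(I_t^{-1}S_t/\sqrt t,\,I_t^{-1})$.*

*Proof.* The points of $Z$ within distance $2^{-r}r^{-4/3}$ of the boundary of their dyadic cube of side $2^{-r}$ have measure $O(r^{-4/3})$. By Borel–Cantelli, almost every $z$ is eventually at distance at least $j^{2/3}2^{-j}$ from the boundary of $Q_j$. The side of $Q_j$ is at most $4j^22^{-j}$. This gives both inclusions.

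By (2), the density on the support is proportional to the stated Gaussian density, up to a factor $1+o(1)$. By Lemmas 1 and 2(c), that Gaussian has mean $O(\sqrt{\log j})$ and bounded covariance. It therefore gives the support mass $1-o(1)$. ∎

The next lemma compares the number of events that occur with the sum of their conditional probabilities.

**Lemma 4.** *Let $E_t\in\mathcal H_t$ and $p_t=\mathbb P(E_t\mid\mathcal G_t)$. For each $j\ge2$, let $\sigma_j\in B_j$ be a stopping time for $(\mathcal G_t)_{t\in B_j}$. Put $N_n=\sum_{j=2}^n\mathbf 1_{E_{\sigma_j}}$ and $V_n=\sum_{j=2}^np_{\sigma_j}$. Then, $\mathbb P$-almost surely,*
$$N_n\le2V_n+O(\log^3n),\qquad V_n\le2N_n+O(\log^3n).$$

*Proof.* Fix $i\ge1$, and split the indices with $k_j=i$ into residue classes modulo $3i$. If $j<j'$ are in the same class, then $j+i\le j'-2i$, so $Q_{j'}$ determines $Q'_j$. Along a class, the fields $\mathcal G_{\sigma_j}$ thus increase, and each $E_{\sigma_j}$ belongs to the next field. Also, $\mathbb P(E_{\sigma_j}\mid\mathcal G_{\sigma_j})=p_{\sigma_j}$.

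A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^X\le e^{2p}$ and $\mathbb Ee^{-X}\le e^{-p/2}$. Hence, along a class, the exponentials of the partial sums of
$$\mathbf 1_{E_{\sigma_j}}-2p_{\sigma_j}\qquad\text{and}\qquad \tfrac12p_{\sigma_j}-\mathbf 1_{E_{\sigma_j}}$$
are supermartingales. By Ville's inequality, the probability that some partial sum in some class exceeds $i$ is at most $6ie^{-i}$. This happens for finitely many $i$ almost surely. Summing over the classes and over $i\le k_n$ proves the claim. ∎

### 3.2 Limits on accuracy and risk

We first show that a learner is rarely much more accurate than $1/\sqrt t$. Define
$$x_j=2^j\|A(\theta_{4^j}-\theta^*)\|.$$

**Lemma 5.** *For almost every regular $z$ with $A\ne0$, the following holds $\mathbb P_z$-almost surely. For every $\epsilon>0$ and all large $n$, at most $C\epsilon n$ indices $j\le n$ satisfy both $x_j<\epsilon$ and $\|\theta_{4^j}-\theta^*\|<j^{-3}$.*

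*Proof.* It suffices to treat rational $\epsilon$. Take $t=\sigma_j=4^j$. Let $E_t$ be the event that $Q'_j$ contains a regular $z'$ with
$$2^j\|A(z')(\theta_t-\theta^*(z'))\|<\epsilon,\qquad\|\theta_t-\theta^*(z')\|<j^{-3}.$$
Every index counted in the lemma is counted by $N_n$.

Suppose that $z'=z+w/\sqrt t\in Q_j$ satisfies these inequalities. Since $\|w\|\le Cj^2$, replacing $A(z')$ by $A$ changes the first expression by $O(1/j)$. Expanding $\theta^*(z')$ then gives
$$\big\|2^jA(\theta_t-\theta^*)-AH^{-1}A^\top w\big\|\le\epsilon+o(1).$$
For large $j$, the left side is at most $2\epsilon$ on the whole fine cube of $z'$. As $AH^{-1}A^\top\ne0$, all such cubes lie in one slab of width $C\epsilon$ in the coordinate $w$. Lemma 3 gives $p_t\le C\epsilon$ for large $j$, and Lemma 4 completes the proof. ∎

Next, we show that monotonicity forces a margin on the updates in almost all blocks. From now on, $\ell=\log n$, so that $\ell=\log\log T+O(1)$ for $T=4^n$.

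**Lemma 6.** *Fix $\eta\in(0,1/10]$. For almost every regular $z$, the following holds $\mathbb P_z$-almost surely on the event that there are finitely many violations and $\theta_t\to\theta^*$. For large $n$, all but $2n/\ell^2$ of the blocks $j\in(\eta n,n]$ are* good *in the following sense. Whenever $4^{j-1}\le s<t\le4^j$ and the vectors $u=\sqrt t(\theta_s-\theta^*)$ and $u'=\sqrt t(\theta_t-\theta^*)$ have norm at most $\log^3t$,*
$$\tfrac12\big(\|u\|_H^2-\|u'\|_H^2\big)\ge(1-\eta)\sqrt{2\ell}\,\|u-u'\|_\Sigma-t^{-1/3}\|u-u'\|.\tag{3}$$

*Proof.* For $t\in B_j$, let $E_t$ be the event that some $s\in[4^{j-1},t)$ satisfies $J_{z'}(\theta_t)<J_{z'}(\theta_s)$ for all $z'\in\overline{Q'_j}\cap Z$. Call block $j$ *risky* if $p_t\ge j^{-1+\eta}$ for some $t\in B_j$. Let $\sigma_j$ be the first such time, or $4^j$ if there is none.

The event $E_{\sigma_j}$ implies a violation in $B_j$, so $N_n$ is bounded. By Lemma 4, at most $O(n^{1-\eta}\log^3n)$ blocks $j\le n$ are risky. By Lemma 1, it remains to prove (3) in blocks that are not risky and have $Y_j\le\log\ell$.

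Put $v=u-u'$. If $Av=0$, then (3) follows from (1) with $w=0$, since the last violation has passed. Otherwise, let $f=I^{-1}Av/\|v\|_\Sigma$. Then
$$\|f\|_I=1,\qquad\langle Av,w\rangle=\|v\|_\Sigma\,f^\top Iw .$$
Consider the ball of $\|\cdot\|_I$-radius one centered at $\big((1-\eta)\sqrt{2\ell}+2\big)f$. On the closure of every fine cube meeting this ball,
$$\langle Av,w\rangle\ge(1-\eta)\sqrt{2\ell}\,\|v\|_\Sigma .$$

If (3) fails, then (1) gives $J_{z'}(\theta_t)<J_{z'}(\theta_s)$ on all these closed cubes. So $p_t$ is at least the $\Pi_t$-mass of the ball. Lemma 3, together with $I_t\to I$ and $Y_j\le\log\ell$, yields
$$p_t\ge\exp\big(-((1-\eta)^2+o(1))\ell\big).$$
For large $n$ this exceeds $(\eta n)^{-1+\eta}$, so the block is risky. This is a contradiction. ∎

### 3.3 Regret lower bounds

We can now prove the main result.

**Theorem 7.** *For every learner and Lebesgue-almost every regular $z$, the following holds $\mathbb P_z$-almost surely on the event that there are finitely many violations:*
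$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\varphi(T)}\ge4\kappa,\qquad\text{and, if }\Sigma\ne0,\qquad\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\psi(T)}\ge c(z)>0 .$$
*The constant $c(z)$ does not depend on the learner.*

*Proof.* Fix a path on which Lemmas 5 and 6 hold, the latter for all rational $\eta$. Regret is nondecreasing, and both rates change by a factor $1+o(1)$ across a block. So we may take $T=4^n$. It also suffices to consider those $n$ for which
$$\mathrm{Reg}(4^n)\le n\ell/\sqrt{\log\ell},\tag{4}$$
because the right side is of larger order than both rates. If there are only finitely many such $n$, we are done.

Let $W=\{j:\eta n<j\le n\}$, and call the union of these blocks the *window*. Since $g_t$ is eventually nonincreasing, (4) implies $tg_t\le2n\ell$ for $4^{\lfloor\eta n\rfloor}\le t\le4^n$ and large $n$. By Lemma 2(a), $\sqrt t\|\theta_t-\theta^*\|\le C\sqrt{n\ell}$ at these times. Thus $\theta_t\to\theta^*$, and the norm conditions of Lemmas 5 and 6 hold throughout the window.

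**First bound.** Assume $\kappa>0$ and put $K=4\kappa\ell$. Suppose that $t$ lies in a good block and $\theta_t\ne\theta_{t-1}$. Apply (3) with $s=t-1$, using
$$\|u\|_H^2-\|u'\|_H^2\le\|u-u'\|_H\big(\|u\|_H+\|u'\|_H\big),\qquad\|u-u'\|_\Sigma\ge\sqrt\kappa\,\|u-u'\|_H .$$
Dividing by $\|u-u'\|_H$ and using Lemma 2(a), we obtain
$$\sqrt{tg_{t-1}}+\sqrt{tg_t}\ge(1-\eta-o(1))\sqrt K .$$
If $tg_t\le\eta^2K$, the difference of the two square roots is at least $(1-3\eta-o(1))\sqrt K$. Multiplying the sum by the difference gives, for large $n$,
$$t(g_{t-1}-g_t)\ge(1-4\eta)K.\tag{5}$$

We now count the updates that satisfy (5). Give time $t$ the weight $\log\frac t{t-1}\le\frac2t$, so that each block has weight $\log4$. Remove three sets of times from the window.

- Times with $tg_t>\eta^2K$. Their weight is at most $2\,\mathrm{Reg}(T)/(\eta^2K)=o(n)$.
- Times in blocks that are not good. Their weight is $o(n)$.
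- Times with $tg_t<\epsilon$. A block containing such a time has $4^jg_{4^j}<4\epsilon$, hence $x_j<C\sqrt\epsilon$. By Lemma 5, we can fix $\epsilon>0$ so that there are at most $\eta n$ such blocks.

The remaining times have weight at least $(1-3\eta)\log T$.

A *run* is a maximal interval of times in good blocks on which $\theta_t$ is constant. In a run with gap $g$, the remaining times satisfy $\epsilon\le tg\le\eta^2K$. Their weight is therefore at most $\log\ell+O(1)$. Hence at least $(1-3\eta-o(1))\log T/\log\ell$ runs contain a remaining time.

The first time $t$ of each such run satisfies $tg_t\le\eta^2K$. It also satisfies $\theta_t\ne\theta_{t-1}$, unless the run starts the window or follows a block that is not good. There are at most $1+2n/\ell^2$ such exceptions, and (5) holds in all other cases.

Summation by parts gives
$$\mathrm{Reg}(T)=Tg_T+\sum_{t=1}^Tt(g_{t-1}-g_t).$$
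Only finitely many terms are negative, so
$$\mathrm{Reg}(T)\ge(1-3\eta-o(1))(1-4\eta)\,\frac{4\kappa\ell\log T}{\log\ell}.$$
Letting $\eta\to0$ proves the first bound.

**Second bound.** Assume $\Sigma\ne0$, so that $A\ne0$, and take $\eta=1/10$. Put $G_j=4^jg_{4^{j-1}}$. Monotonicity and Lemma 2(a) give
$$\sum_{j\in W}G_j\le C\,\mathrm{Reg}(T)\le Cn\ell,\qquad x_{j-1}^2+x_j^2\le CG_j\quad(j\in W).\tag{6}$$

In a good block, apply (3) with $s=4^{j-1}$ and $t=4^j$. Since $\|u-u'\|_\Sigma\ge c\|A(u-u')\|\ge c(2x_{j-1}-x_j)$, we get
$$G_j\ge c\sqrt\ell\,(2x_{j-1}-x_j)-o(1).\tag{7}$$

By (6) and Cauchy–Schwarz, the sum of $x_{j-1}$ over the blocks that are not good is at most $C\sqrt{(n/\ell^2)\,n\ell}=o(n)$. Likewise $x_n=o(n)$. Therefore
$$\sum_{j\text{ good}}(2x_{j-1}-x_j)\ge\sum_{j\in W}x_j-o(n).$$
By Lemma 5, there is $\epsilon(z)>0$ such that $x_j\ge\epsilon(z)$ for at least $n/2$ indices in $W$. Summing (7) and using (6) gives $\mathrm{Reg}(T)\ge cn\sqrt\ell$. ∎

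For a $\delta$-safe learner, Fatou's lemma turns the first bound into $\mathbb E_z\mathrm{Reg}(T)\ge(4\kappa(1-\delta)-o(1))\varphi(T)$. An exceptional set of instances is unavoidable, since the learner that always plays $\theta^*(z_0)$ is safe and has no regret at $z_0$.

## 4 Algorithm

In this section, we match both lower bounds. Inequality (3) suggests how: an update is easiest to certify along a direction in which $\Sigma$ is small. We therefore displace each candidate policy along such a direction, by slightly more than its statistical error. The *next* update will then point almost exactly along that direction.

Updates are certified with a confidence sequence built by the mixture method (Robbins and Siegmund, 1970). Let $D$ be the diameter of $Z$. Let $\rho$ be the mixture of the uniform distributions on the balls $\{\|x\|\le2^{1-k}D\}$, $k\ge1$, with weights $a_k\propto1/(k\log^2(k+1))$. Define
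$$M_t(z')=\int_{z'+x\in Z}e^{\mathcal L_t(z'+x)-\mathcal L_t(z')}\rho(dx),\qquad\mathcal C_t=\{z'\in Z:M_t(z')<1/\delta\},$$
and write $\ell_t=\log\log(t+16)$.

> **Algorithm 1: Offset and Test**
>
> **Input:** initial parameter $\theta_0$, failure probability $\delta$. **For** $t=1,2,\dots$:
>
> 1. Collect $\tau_t$ with $\theta_{t-1}$, and compute $\hat z_t\in\arg\max_Z\mathcal L_t$.
> 2. If $\hat z_t$ is not regular, set $\theta_t=\theta_{t-1}$ and skip the remaining steps.
> 3. Choose $e_t$ minimizing $\|e\|_{\Sigma(\hat z_t)}$ subject to $\|e\|_{H(\hat z_t)}=1$.
> 4. Set $b_t=\log^2\ell_t$ if $\kappa(\hat z_t)>1/\ell_t$, and $b_t=\ell_t^{1/4}$ otherwise.
> 5. Let the candidate $\theta_t^+$ be the projection of $\theta^*(\hat z_t)+b_te_t/\sqrt t$ onto $\Theta$.
> 6. If $J_{z'}(\theta_t^+)\ge J_{z'}(\theta_{t-1})$ for all $z'\in\mathcal C_t$, *accept* and set $\theta_t=\theta_t^+$. Otherwise *reject* and set $\theta_t=\theta_{t-1}$.

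**Lemma 8.** *For any learner and any $z\in Z$, we have $\mathbb P_z(z\in\mathcal C_t\text{ for all }t)\ge1-\delta$. If $z$ is regular, then almost surely, for large $t$,*
$$\sqrt t\,\|\hat z_t-z\|\le CY(t),\qquad\sup_{z'\in\mathcal C_t}\sqrt t\,\|z'-z\|_{I_t}\le\sqrt{(2+o(1))\ell_t}+CY(t).$$

*Proof.* Under $\mathbb P_z$, the process $M_t(z)$ is a nonnegative martingale with $M_0(z)\le1$. Ville's inequality gives the first claim.

Write $z'=z+w/\sqrt t\in Z$. Lemma 2(c) gives
$$\mathcal L_t(z)-\mathcal L_t(z')\ge c\|w\|^2-Y(t)\|w\|,\tag{8}$$
which proves the bound on $\hat z_t$.

Now let $z'\in\mathcal C_t$. We may assume $\|w\|\ge1$. For large $t$, the ball $U$ of radius $1/\sqrt t$ around $z$ lies in $Z$, and (2) gives $\mathcal L_t\ge\mathcal L_t(z)-CY(t)$ on $U$. All points of $U$ are within distance $r=\min\{D,2\|w\|/\sqrt t\}$ of $z'$. The largest $k$ with $2^{1-k}D\ge r$ is $O(\log t)$, and it shows that
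$$\rho(U-z')\ge a_k(4\|w\|)^{-m}\ge e^{-(1+o(1))\ell_t}(4\|w\|)^{-m}.$$
Since $M_t(z')<1/\delta$ and $Y(t)\le C\sqrt{\ell_t}$, it follows that
$$\mathcal L_t(z)-\mathcal L_t(z')\le(1+o(1))\ell_t+m\log(4\|w\|).$$
With (8), this gives $\|w\|\le C\sqrt{\ell_t}$. Then (2) applies and yields $\frac12\|w\|_{I_t}^2\le(1+o(1))\ell_t+CY(t)\|w\|_{I_t}$. Solving this inequality proves the claim. ∎

**Theorem 9.** *Algorithm 1 is $\delta$-safe. For every regular $z$, $\mathbb P_z$-almost surely,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\varphi(T)}\le4\kappa\quad\text{if }\kappa>0,\qquad\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\psi(T)}\le C(z)\quad\text{if }\kappa=0 .$$

*Proof.* Safety follows from step 6 and Lemma 8. For the regret, put $u=\sqrt t(\theta_{t-1}-\theta^*)$ and $u'_t=\sqrt t(\theta_t^+-\theta^*)$. For large $t$, the estimate $\hat z_t$ is regular, the projection is inactive, and
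$$u'_t=b_te_t+O(Y(t)),\qquad\|u'_t\|\le C\sqrt{\ell_t}.\tag{9}$$

**Consequences of a rejection.** The function $J_{z'}-J_z$ is $C\|z'-z\|$-Lipschitz on $\Theta$. By Lemmas 2(a) and 8, a rejection at time $t$ therefore implies
$$c\|u\|^2-C\|u'_t\|^2\le C\sqrt{\ell_t}\,\|u-u'_t\|,\tag{10}$$
and so $\|u\|\le C\sqrt{\ell_t}$. After an acceptance, (9) applies instead. In either case, for large $t$,
$$tg_t\le C\ell_t.\tag{11}$$
In particular, $\theta_t\to\theta^*$ and $I_t\to I$. We may now use (1), with $|\langle Av,w\rangle|\le\|v\|_\Sigma\|w\|_I$, to see that a rejection implies
$$\tfrac12\big(\|u\|_H^2-\|u'_t\|_H^2\big)\le\Big(\sqrt{(2+o(1))\ell_t}+CY(t)\Big)\|u-u'_t\|_\Sigma+o(1).\tag{12}$$

**Reduction to typical runs.** Let $T=4^n$. Split $\{0,\dots,T-1\}$ into runs by starting a new run at each acceptance. Discard the runs that start before $4^{\sqrt n}$, and those with an endpoint in a block with $Y_j>\log\ell$.

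By (11), any one block and any one run contribute $O(\ell)$ regret. At most two runs meet a given block without being contained in it. By Lemma 1, the discarded runs thus contribute $O(\ell\sqrt n+n/\ell)=o(n)$.

Consider a remaining run $\{s,\dots,t\}$ with gap $g$. Both $\ell_s$ and $\ell_t$ lie between $\ell/2$ and $\ell+O(1)$, and $Y(s),Y(t)\le\log\ell$. If $t>s$, there was a rejection at $t$, so (12) holds with $u=\sqrt{t/s}\,u'_s$. If $t=s$, the bounds on $tg$ below follow directly from (9).

**Case $\kappa>0$.** Eventually step 4 selects $b_t=\log^2\ell_t$. By (9), $u'_s=b_s(e_s+o(1))$. The choice of $e_s$ and continuity give
$$\|u\|_\Sigma\le(\sqrt\kappa+o(1))\|u\|_H,\qquad sg\le C\log^4\ell,\qquad\|u'_t\|\le C\log^2\ell .$$
Inequality (12) becomes $\frac12\|u\|_H^2\le(1+o(1))\sqrt{2\kappa\ell}\,\|u\|_H+o(\ell)$. Hence $(t+1)g\le(4\kappa+o(1))\ell$.

The logarithmic mean $(y-x)/\log(y/x)=\int_0^1x^{1-r}y^r\,dr$ increases in both arguments. Taking $x=sg$ and $y=(t+1)g$, we see that whenever $sg\le a<K$ and $(t+1)g\le K$,
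$$(t+1-s)g\le\frac K{\log(K/a)}\,\log\frac{t+1}s.\tag{13}$$
The left side is the regret of the run, and the last factors sum to at most $\log T$ over the runs. Choosing $a=C\log^4\ell$ and $K=(4\kappa+o(1))\ell$ proves the first bound.

**Case $\kappa=0$.** Here $A$ has a nonzero kernel vector. Using it in the definition of $\kappa(\hat z_t)$ gives $\kappa(\hat z_t)\le C\|\hat z_t-z\|^2\le C\ell_t/t$. So eventually $b_t=\ell_t^{1/4}$, and $\|e_t\|_\Sigma\le C\sqrt{\ell_t/t}$ because $A(\cdot)$ is locally Lipschitz. By (9), for $r\in\{s,t\}$,
$$c\ell^{1/4}\le\|u'_r\|_H\le C\ell^{1/4},\qquad\|u'_r\|_\Sigma\le CY(r).$$
Since $u$ is a multiple of $u'_s$, we have $\|u\|_\Sigma\le CY(s)\ell^{-1/4}\|u\|_H$. Now (12) gives
$$\|u\|_H^2\le C\ell^{1/4}Y(s)\|u\|_H+C\sqrt\ell\,Y(t),$$
and hence $(t+1)g\le C\sqrt\ell\,(Y(s)^2+Y(t)^2)$.

The remaining runs contained in $B_j$ thus contribute at most $C\sqrt\ell\,Y_j^2$ in total. Among runs not contained in one block, at most one starts and at most one ends in each block. Lemma 1 gives
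$$\mathrm{Reg}(T)\le C\sqrt\ell\sum_{j\le n}Y_j^2+o(n)\le Cn\sqrt\ell .\qquad∎$$

### 4.1 Towards a Model-Free Algorithm

Algorithm 1 uses the family of MDPs, whereas SPG needs no model. For Softmax policies, the order $\varphi(T)$ can be reached without a model too.

**Proposition 10.** *Let $\pi_\theta(a\mid s)\propto\exp(\theta^\top\phi(s,a))$, with finitely many actions and bounded features. There is a learner, depending only on the policy class, $h$, $\gamma$, $\delta$ and a bound $R$, that has no violations with probability at least $1-\delta$ in every MDP with rewards in $[-R,R]$. If $J$ has a unique maximizer on $\Theta$, which is interior and has negative definite Hessian, then $\mathrm{Reg}(T)=O(\varphi(T))$ almost surely.*

*Proof.* Let $\mathcal R(\tau)$ be the discounted return of $\tau$, and define
$$\hat J_t(\theta)=\frac1t\sum_{i=1}^t\mathcal R(\tau_i)\prod_{(s,a)\in\tau_i}\frac{\pi_\theta(a\mid s)}{\pi_{\theta_{i-1}}(a\mid s)}.$$
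Fix an open ball $O\supset\Theta$ and an integer $k>1+d/2$. Each summand is conditionally unbiased, and its derivatives up to order $k$ are bounded on $O$ by known constants. So $S_t=t(\hat J_t-J)$ is a martingale with a known increment bound in the Sobolev space $W^{k,2}(O)$. This Hilbert space embeds continuously in $C^1(\overline O)$.

Apply inequality (14) of Appendix A up to time $4^j$, with failure probability $\delta/(j(j+1))$. With probability at least $1-\delta$, for all $t$, the function $\hat J_t-J$ is then Lipschitz with constant
$$\beta_t=C_1\sqrt{\log(2j(j+1)/\delta)/t},\qquad j=\max\{1,\lceil\log_4t\rceil\},$$
where $C_1$ is known. The learner proposes $\theta_t^+\in\arg\max_\Theta\hat J_t$ and accepts if
$$\hat J_t(\theta_t^+)-\hat J_t(\theta_{t-1})\ge\beta_t\|\theta_t^+-\theta_{t-1}\|.$$
On the event above, it has no violations.

Define $Y$ from this martingale. On every path, $\hat J_t-J$ is $CY(t)/\sqrt t$-Lipschitz. Quadratic growth of the gap gives $\sqrt t\|\theta_t^+-\theta^*\|\le CY(t)$. For large $t$, a rejection implies (10), so (11) holds. Discard runs as in Theorem 9. The others satisfy (13) with $a=C\log^2\ell$ and $K=C\ell$, which proves the bound. ∎

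### 4.2 The Milestone Constraint

The milestone constraint of Papini et al. (2022, Section 5.1) asks that $J_z(\theta_t)\ge\lambda\max_{s<t}J_z(\theta_s)$ for all $t$. It coincides with MI at $\lambda=1$. Any fixed $\lambda<1$ removes the iterated logarithms.

**Proposition 11.** *Let the rewards be nonnegative and $\lambda\in[0,1)$. There is a learner that satisfies the milestone constraint with probability at least $1-\delta$ for every $z$. At every regular $z$, it has $\mathrm{Reg}(T)=O(\log T)$ almost surely.*

*Proof.* In Algorithm 1, set $b_t=0$ and accept if $J_{z'}(\theta_t^+)\ge\lambda\max_{s<t}J_{z'}(\theta_s)$ for all $z'\in\mathcal C_t$. Repeating a policy preserves the constraint, so the first claim follows from Lemma 8.

At a regular $z$, we have $J_z(\theta^*)>0$. The set $\mathcal C_t$ shrinks to $z$ and $\theta_t^+\to\theta^*$, so eventually every candidate is accepted. Then $g_t\le CY(t)^2/t$, and Lemma 1 applies. ∎

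## 5 Related Works

In this section, we compare our bounds with earlier results on monotonic learning, starting with SPG.

In iteration $k$, SPG (Papini et al., 2022, Algorithm 2) samples until its batch size $N$ and its gradient estimate satisfy
$$\|\widehat\nabla J\|\ge\frac{2\epsilon_{k,N}}{\sqrt N},\qquad\epsilon_{k,N}=C_0\sqrt{d\log\big(6N(N+1)/\delta_k\big)}.$$
It then moves by $\widehat\nabla J/(2L)$, where $L$ is a smoothness constant. Its safety rests on the event $\mathcal E$ that every estimate has error at most $\epsilon_{k,N}/\sqrt N$. Under Assumption 2 of that paper, $\mathcal E$ has probability at least $1-\sum_k\delta_k$.

**Proposition 12.** *Let $z$ be regular, let $\theta_0\ne\theta^*$, and let $J_z$ be $L_0$-smooth on $\Theta$ for some $L_0<L$. On $\mathcal E$, provided its iterates stay in $\Theta$, SPG has $\mathrm{Reg}(T)=\Omega(\log^2T)$.*

*Proof.* If there is no update, the regret is linear. Otherwise, consider the last update up to time $t$. Suppose it was made from $\theta$ with batch size $N\le t$.

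On $\mathcal E$, the stopping rule gives $\|\widehat\nabla J\|\le2\|\nabla J_z(\theta)\|$. Hence
$$\|\nabla J_z(\theta)\|^2\ge C_0^2\log(6N)/N\ge C_0^2\log(6t)/t .$$
The step has length at most $\|\nabla J_z(\theta)\|/L$, so $\|\nabla J_z(\theta_t)\|\ge(1-L_0/L)\|\nabla J_z(\theta)\|$. Smoothness and Lemma 2(a) give $g_t\ge c\|\nabla J_z(\theta_t)\|^2=\Omega(\log t/t)$. Summing over $t$ proves the claim. ∎

The condition $L_0<L$ only requires that $L$ not be exactly tight. Yuan et al. (2022) give a strictly smaller smoothness constant than the original one.

Paczolay et al. (2024) prove lower bounds for finding stationary policies, and Cesani et al. (2026) prove lower bounds for finding near-optimal ones. These concern the final policy and do not measure a cost of monotonicity. Wang (2026) studies instance-optimal sequential certification of a policy improvement. Our question concerns an unending sequence of improvements, in which each deployed policy determines how hard the next one is to certify.

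The closest work outside reinforcement learning is that of Mhammedi (2021). He constructs learners whose risk is eventually nonincreasing with high probability, and shows that fast rates remain available. His time-uniform bounds carry a $\log\log t$ factor, and a gap bound of order $\log\log t/t$ sums to $\log T\log\log T$. Our setting includes smooth parametric statistical learning with a single output hypothesis, as the case in which the data distribution does not depend on $\theta$. There, Theorem 9 improves on that order, and Theorem 7 shows that an unbounded factor over $\log T$ is necessary. Monotonicity of the *expected* risk (Bousquet et al., 2022) is a different requirement, to which our lower bounds do not apply. Jia et al. (2023) obtain $\Theta(\log^2T)$ minimax regret in a pricing problem where the prices, rather than their unknown values, must be monotone.

Several of our tools have precedents. Testing a candidate before deploying it appears in Thomas et al. (2015), Viering et al. (2020) and Mhammedi (2021). Farrell (1964) proved an iterated-logarithm lower bound for a single sequential sign test. Lemma 5 is a pathwise bound on superefficiency, in the spirit of the almost-everywhere lower bounds of Rissanen (1984). To our knowledge, the two regret rates, the constant $4\kappa$ and the offset that attains it are new.

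## 6 Examples

In this section, we check that the assumptions hold in standard settings and that both regimes occur.

### 6.1 Finite MDPs with Softmax Policies

Take a finite MDP with $h\ge2$ and a known initial distribution of full support. Let $z$ list the free transition probabilities, with all transition probabilities bounded below by a small positive constant. Then $\log q_z$ is a sum of logarithms of positive affine functions. A Softmax policy visits every state-action pair at the first step with positive probability, so $I(\theta,z)\succ0$. Finally, $J_z(\theta)$ is smooth. Assumption 1 therefore holds for any choice of features, and Theorems 7 and 9 apply to the regular instances.

### 6.2 A Gaussian Policy with a Useless Actuator

Let $h=2$, $\Theta=[-1,1]$ and $Z=[-\frac12,\frac12]$. The agent draws $a\sim\mathcal N(\theta,1)$ and moves to the state $(a,\xi)$, where $\xi\in\{-1,1\}$ is independent of $a$ and has mean $z$. The only reward is received in that state and equals $\sqrt e\,(\cos a+\xi\sin a)/\gamma$. Then
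$$q_z=\frac{1+z\xi}2,\qquad I=\frac1{1-z^2},\qquad J_z(\theta)=\cos\theta+z\sin\theta .$$
Assumption 1 holds. Every interior $z$ is regular, with $\theta^*=\arctan z$, $H=\sqrt{1+z^2}$ and $A=1/H$. The optimal regret under MI is therefore
$$\left(\frac{4(1-z^2)}{(1+z^2)^{3/2}}+o(1)\right)\log T\,\frac{\log\log T}{\log\log\log T}.$$

Now add a second action coordinate $a_2\sim\mathcal N(\theta_2,1)$, with $\theta_2\in[-1,1]$, which adds $\sqrt e\cos a_2-1$ to the return. This adds $\cos\theta_2-1\le0$ to $J_z$. The new actuator gives no information about $z$ and leaves the optimal value unchanged. However, $\Sigma$ is now singular and nonzero, so the optimal regret falls to $\Theta(\log T\sqrt{\log\log T})$. Algorithm 1 uses this actuator to hold back a known amount of performance, which it releases to cover the uncertainty of later updates.

## 7 Conclusion

We have determined the asymptotic regret of monotonic improvement in regular policy optimization problems. It is strictly larger than the regret attainable under a milestone constraint, and smaller than that of SPG by a factor $(\log T)^{1-o(1)}$.

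The results are asymptotic, and iterated logarithms grow very slowly, so they do not predict performance at practical sample sizes. They require a nondegenerate interior optimum. Our algorithms solve global optimization problems, and we make no claim about their computational efficiency. The sharp constant is attained with knowledge of the model family. The model-free result gives only the order $\varphi(T)$, and only for Softmax policies. The leading constant in the singular case remains open.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

We use the following inequality of Pinelis (1994, Theorem 3.5). If a martingale in a separable Hilbert space starts at zero and has increments of norm at most $b$, then
$$\mathbb P\Big(\max_{s\le t}\|S_s\|\ge x\Big)\le2e^{-x^2/(2b^2t)}.\tag{14}$$

Put $X_0=\|S_1\|$ and $X_i=2^{-i}\max_{t\in B_i}\|S_t-S_{4^{i-1}}\|$. Apply (14) conditionally on the past at time $4^{i-1}$. For small $c'>0$, it shows that $e^{c'X_i^2}$ has a uniformly bounded conditional second moment. The martingale strong law gives $\sum_{i\le n}e^{c'X_i^2}\le Cn$ for large $n$.

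By the triangle inequality,
$$Y_j-1\le\sum_{i=0}^j2^{i-j-1}(4X_i).$$
The weights sum to at most one, both over $i$ for fixed $j$ and over $j\ge i$ for fixed $i$. Jensen's inequality, with $c=c'/32$, therefore gives $\sum_{j\le n}e^{cY_j^2}\le Cn$ for large $n$. All three claims follow from this bound. ∎

### A.2 Proof of Lemma 2

Part (a) follows from Taylor's theorem near $\theta^*$, and from compactness and uniqueness of the maximizer elsewhere.

For (b), Taylor's theorem gives
$$\sqrt t\,\nabla J_{z'}(\theta^*+v/\sqrt t)=-Hv+A^\top w+O\big((\|v\|^2+\|w\|^2)/\sqrt t\big).$$
Integrating along the segment from $u$ to $u'$ proves (1). The remainder in (2) is $O(\|w\|^3/\sqrt t)$ by the bound on third derivatives.

For (c), the ratio $q_z/q_{z'}$ is bounded below, and $-\nabla^2\log q_{z'}\succeq0$. Hence
$$\mathbb E_{\theta,z}[-\nabla^2\log q_{z'}]\succeq c\,I(\theta,z'),$$
and the right side is uniformly positive definite by compactness. The martingale strong law shows that $-\nabla^2\mathcal L_t(z')/t$ differs from the average of these conditional means by $o(1)$, for $z'$ in a countable dense set containing $z$. The bound on third derivatives makes this convergence uniform on $Z$. This proves the lower bound on the eigenvalues, and the upper bound holds by assumption. At $z'=z$, the average is $\frac1t\sum_{s<t}I(\theta_s,z)$, which tends to $I$ when $\theta_t\to\theta^*$. ∎
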